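# The Limits of Antithetic Variates for Monotone Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Antithetic sampling usually pairs a uniform point $U\in[0,1]^d$ with its reflection $1-U$. We determine how much variance reduction an arbitrary coupling can guarantee for coordinatewise monotone integrands with values in $[-1,1]$, and show that reflection is not optimal. One explicit coupling gives every such integrand of variance $v$ a negative covariance of order at least $v^2\min\{1,\log^2(ed/v)/d\}$. For every $d$ and every $v\le 1/2$, no coupling guarantees more on the integrands of variance at least $v$, up to a universal constant. Reflection guarantees at most $v^2/d$. We then prove that every unbiased estimator using $N$ evaluations, even an adaptive and nonlinear one, has worst-case variance at least $(1-O(\log^2(Nd)/d))/N$ on this class. For $N\ge2$ bounded by a polynomial in $d$, the minimax variance is therefore $(1-\Theta(\log^2 d/d))/N$, and independent pairs from our coupling attain this order.**

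***Index Terms*—Antithetic variates, monotone functions, minimax variance, influences, query lower bounds.**

## I. Introduction

The antithetic estimator of $\mathbb E[g(U)]$ averages $g(U)$ and $g(1-U)$ [2]. If $g$ is nondecreasing in each coordinate, Harris's inequality [3] shows that the two values have nonpositive covariance. Hashemi, Lee, and Makur [1] made this quantitative. If $g$ is $c$-strongly isotonic, meaning that $g(x)-g(y)\ge c\|x-y\|_\infty$ whenever $x\ge y$, their Theorem 5 gives

$$-\operatorname{cov}(g(U),g(1-U))\ge c^2\tau d, \tag{1}$$

where $\tau=1/12$ is the antithetic index of the uniform law. They also show that in one dimension the antithetic map is the most negatively correlated measure-preserving map.

Two choices are built into (1). The integrand must have a positive slope everywhere, and the one-dimensional map is applied separately to each coordinate. The first choice excludes indicator functions. It also limits the guarantee for bounded integrands: if $|g|\le1$, then $c\le2/d$, so the right side of (1) is at most $1/(3d)$.

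We ask how far the guarantee can be improved when both choices are dropped. For bounded monotone integrands of constant variance, the answer is of order $\log^2 d/d$. Reflection cannot reach this order, but a coupling that lets the coordinates interact can. With polynomially many evaluations, no unbiased method improves the worst-case variance by a larger order.

### A. Main Contributions

1) We construct a coupling with a quantitative guarantee for every nonconstant bounded monotone integrand, with no slope assumption (Theorem 1). Reflection has no guarantee of this order (Proposition 2).
2) We prove that the guarantee is optimal among all couplings, up to a universal constant, in every dimension and at every variance level $v\le1/2$ (Theorem 3).
3) We prove lower bounds with leading constant one for all adaptive estimators, biased or unbiased (Theorem 4). They are nontrivial up to $N=2^{\Theta(\sqrt d)}$.
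4) For polynomial sample sizes, we determine the order of the best improvement over plain Monte Carlo. We also compute exactly how strong isotonicity changes the minimax error (Corollary 5).

### B. Related Literature

Optimality of antithetic and common random numbers has been studied within classes of couplings that act coordinate by coordinate [4], [5]. Schemes with more than two points appear in [6], [7]. For monotone integration, convergence rates in fixed dimension are known [8], [9], and deterministic methods suffer the curse of dimensionality [10]. Randomized *approximation* of monotone functions needs $\exp(\Omega(\sqrt d))$ evaluations [11]. For bounded integrands without a shape constraint, Mathé [12] found the optimal Monte Carlo error $1/(1+\sqrt N)$. These results do not determine how much monotonicity helps randomized integration in high dimension.

The closest work is in learning theory. Blum, Burch, and Langford [13] used random monotone formulas to show that polynomially many queries cannot predict a monotone Boolean function with advantage beyond $O(\log d/\sqrt d)$. O'Donnell and Wimmer [14] matched this. They proved that a nearly balanced monotone function on $\{0,1\}^d$ has correlation $\Omega(\log d/\sqrt d)$ with a coordinate or with majority; see also [15]. The core of Theorem 1 is a counterpart of their theorem for continuous inputs, real values, and all variances. They work on slices of the discrete cube. We instead insert a cutoff into the hypercontractive argument of Kahn, Kalai, and Linial [16], applied to binary digits as in [17].

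Our coupling uses a density of Sarmanov type [18], and Lemma 6(c) is a covariance comparison in the style of Newman [19]. Theorem 3 uses random formulas of the kind in [13], [20]. Theorem 4 needs a different construction, a random decision list in which each query carries at most one unit of Fisher information. We combine it with the sequential Cramér–Rao argument [21] and the van Trees argument [22].

### C. Outline

Section II states the results. Section III analyzes the new coupling. Section IV proves the limits on couplings, and Section V proves the limits on general estimators. Section VI lists what remains open.

## II. Main Results

### A. Preliminaries

Throughout, $U$ is uniform on $[0,1]^d$, and $\log$ is the natural logarithm. Let $\mathcal M_d$ be the set of Borel functions $g:[0,1]^d\to[-1,1]$ that are nondecreasing in each coordinate. Write $\mu(g)=\mathbb E[g(U)]$ and $\operatorname{var}(g)=\operatorname{var}(g(U))$. Independent inputs with continuous CDFs $F_i$ reduce to this setting through $X_i=F_i^{-1}(U_i)$, which turns the antithetic map of [1] into reflection.

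**Definition 1** (Gain). A *coupling* $\pi$ is the law of a pair $(U,V)$ in which both points are uniform on $[0,1]^d$. Its *gain* on $g$ is
$$\Delta_\pi(g)=-\operatorname{cov}(g(U),g(V)).$$
The reflection coupling $V=1-U$ is denoted by $\pi_0$.

The average of $g(U)$ and $g(V)$ has variance $(\operatorname{var}(g)-\Delta_\pi(g))/2$. The optimal gain will be described by
$$\Gamma(d,v)=v^2\min\left\{1,\frac{\log^2(ed/v)}{d}\right\},\qquad 0<v\le1.$$
This function is nondecreasing in $v$.

### B. An Optimal Antithetic Coupling

Let $m=\lfloor\sqrt d\rfloor$. For $x\in[0,1]$, set
$$\psi_k(x)=\mathbf 1\{x>1-2^{-k}\}-\mathbf 1\{x<2^{-k}\},\qquad \psi=\sum_{k=1}^m\psi_k .$$
Thus $\psi(x)$ is the signed length of the initial run of equal binary digits of $x$, capped at $m$. With $\operatorname{clip}(y)=\max\{-1,\min\{1,y\}\}$, define
$$h(u)=\operatorname{clip}\left(\frac1{17\sqrt d}\sum_{i=1}^d\psi(u_i)\right).$$

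**Definition 2** (Score coupling). Draw independent uniform points $U,U'$ and toss a fair coin. On heads, put $V=1-U$. On tails, put $V=U'$ with probability $(1-h(U)h(U'))/2$, and put $V=1-U'$ otherwise. The law of $(U,V)$ is $\pi_*$.

Since $h(1-u)=-h(u)$, on tails the pair has density $1-h(u)h(u')$, whose marginals are uniform. Hence $\pi_*$ is a coupling, and

$$\Delta_{\pi_*}(g)=\tfrac12\Delta_{\pi_0}(g)+\tfrac12\big(\mathbb E[h(U)g(U)]\big)^2. \tag{2}$$

In particular, $\pi_*$ always keeps at least half of the gain in (1). It does not depend on $g$ or on its variance.

**Theorem 1** (Gain without strong isotonicity). *Let $\kappa=10^{-8}$. For every $d\ge1$ and every $g\in\mathcal M_d$ with $\operatorname{var}(g)=v>0$,*
$$\Delta_{\pi_*}(g)\ge\kappa\,\Gamma(d,v).$$

Section III contains the proof. We have not optimized constants, and our claims concern orders of growth. The next example shows that reflection does not satisfy this inequality with any positive constant.

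**Proposition 2** (Reflection is suboptimal). *For every $d\ge1$ and $0<v\le1$, there is a $\{\pm1\}$-valued $g\in\mathcal M_d$ with $\operatorname{var}(g)=v$ and $\Delta_{\pi_0}(g)\le v^2/d$.*

The worst-case gain of $\pi_*$ thus exceeds that of reflection by a factor of order at least $\min\{d,\log^2(ed/v)\}$. This is $\log^2d$ for balanced events, and $d$ for events of probability $2^{-\sqrt d}$. No further improvement in order is possible.

**Theorem 3** (Optimality among couplings). *For every $d\ge1$ and $0<v\le1/2$,*
$$\kappa\,\Gamma(d,v)\le\ \sup_\pi\ \inf_{g\in\mathcal M_d:\ \operatorname{var}(g)\ge v}\Delta_\pi(g)\ \le 2\cdot10^4\,\Gamma(d,v).$$
*The upper bound holds even if $g$ is restricted to be $\{\pm1\}$-valued.*

Proposition 2 and Theorem 3 are proved in Section IV.

### C. Limits for Arbitrary Estimators

**Definition 3** (Estimator). An *estimator of cost $N$* is a measurable randomized procedure that evaluates $g$ at a sequence of points and then returns a real number $A(g)$. Each point, and the decision to stop, may depend on earlier values. The expected number of evaluations is at most $N$ for every $g\in\mathcal M_d$. The estimator is *unbiased* if $\mathbb E[A(g)]=\mu(g)$ for every $g\in\mathcal M_d$.

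This covers antithetic groups, stratification, randomized quasi-Monte Carlo, adaptive importance sampling, and fitted control variates. Plain Monte Carlo has worst-case variance $1/N$.

**Theorem 4** (Adaptive lower bound). *Let $N,d\ge1$ be integers and let $w=\lceil\log_2(4Nd^2)\rceil$. For every estimator $A$ of cost $N$, the following hold, with suprema over the $\{\pm1\}$-valued members of $\mathcal M_d$.*

*(a) If $A$ is unbiased, then*
$$\sup_g\operatorname{var}(A(g))\ge\frac1N\left(1-\frac{9w^2}{d}\right).$$

*(b) In general,*
$$\sup_g\mathbb E\big[(A(g)-\mu(g))^2\big]\ge\frac1N\left(1-\frac6{\sqrt N}-\frac{18w^2}{d}\right).$$

The proof is in Section V-A. By part (a), an unbiased method that saves a fraction $\varepsilon$ of the worst-case Monte Carlo variance needs $N\ge 2^{\sqrt{\varepsilon d}/3}/(8d^2)$.

Let $\mathsf V(N,d)$ be the minimax variance on $\mathcal M_d$ over unbiased estimators of cost $N$. Let $\mathsf R(N,d)$ be the minimax mean squared error over all estimators of cost $N$. Define $\mathsf V_c$ and $\mathsf R_c$ in the same way, with $\mathcal M_d$ replaced throughout by its $c$-strongly isotonic members.

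**Corollary 5** (Minimax errors).

*(a) Fix $K\ge1$. For integers $d\ge2$ and $2\le N\le d^K$,*
$$1-N\,\mathsf V(N,d)\asymp\frac{\log^2d}{d},\qquad 1-N\,\mathsf R(N,d)\asymp\frac1{\sqrt N}+\frac{\log^2d}{d},$$
*with constants depending only on $K$. The first order is attained by averaging over $\lfloor N/2\rfloor$ independent pairs from $\pi_*$, with one more independent point if $N$ is odd.*

*(b) For all $N,d\ge1$ and $0<c<2/d$,*
$$\mathsf V_c(N,d)=\left(1-\frac{cd}2\right)^2\mathsf V(N,d),\qquad \mathsf R_c(N,d)=\left(1-\frac{cd}2\right)^2\mathsf R(N,d).$$
*The strongly isotonic class has one member if $c=2/d$ and none if $c>2/d$.*

The proof is in Section V-B.

## III. Proof of the Coupling Guarantee

We show that one of the two terms in (2) is large. If $g$ is noticeably correlated with a single binary digit of its input, reflection suffices. Otherwise $g$ has large total influence, even where the partial sums of the score are bounded, and this forces a correlation with $h$.

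Let $r_k(x)$ be $+1$ if the $k$th binary digit of $x$ is one, and $-1$ otherwise. The variables $r_{ik}=r_k(U_i)$ are independent fair signs. Their products $r_D$ over finite sets $D\subset[d]\times\mathbb N$ form the Walsh basis of $L^2([0,1]^d)$. Write $\hat f(D)=\mathbb E[fr_D]$.

We use two standard facts, which extend to countably many digits by martingale convergence. Harris's inequality [3] says that bounded nondecreasing functions of independent variables have nonnegative covariance. The hypercontractive inequality [23, Ch. 9] says that

$$\sum_D3^{-|D|}\hat q(D)^2\le\|q\|_{4/3}^2. \tag{3}$$

### A. Estimates in One Variable

Let $X$ be uniform on $[0,1]$. The function $\psi$ is nondecreasing, $|\psi|\le m\le\sqrt d$, and $\mathbb E[\psi(X)]=0$. Since $\mathbb P(|\psi(X)|\ge k)\le2^{1-k}$, we have
$$\mathbb E[\psi(X)^2]\le\sum_{k\ge1}(2k-1)2^{1-k}=6.$$
Let $P$ denote averaging over the dyadic intervals of length $2^{-m}$.

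**Lemma 6** (The score controls variation). *Let $\gamma:[0,1]\to[-1,1]$ be nondecreasing, and put $b(\gamma)=\mathbb E[\psi\gamma]$, with all functions evaluated at $X$.*

*(a) Each $\mathbb E[r_k\gamma]$ is nonnegative, and $\sum_{k\le m}\mathbb E[r_k\gamma]\le b(\gamma)$.*

*(b) $\mathbb E[(\gamma-P\gamma)^2]\le2b(\gamma)/m$.*

*(c) If $H$ is $L_1$-Lipschitz on $[-m,m]$ and $\phi$ is $L_2$-Lipschitz on $[-1,1]$, then*
$$|\operatorname{cov}(H(\psi),\phi(\gamma))|\le L_1L_2\,b(\gamma).$$
*If all difference quotients of $H$ on $[-m,m]$ are at least $L_0\ge0$, then $\operatorname{cov}(H(\psi),\gamma)\ge L_0\,b(\gamma)$.*

*Proof.* Almost everywhere, $\gamma$ is a probability mixture of the thresholds $\gamma_t(x)=\operatorname{sgn}(x-t)$, $t\in[0,1]$. Integration gives
$$0\le\mathbb E[r_k\gamma_t]=2\operatorname{dist}(t,2^{1-k}\mathbb Z)\le2\min\{t,1-t,2^{-k}\}=\mathbb E[\psi_k\gamma_t].$$
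This proves (a).

If $t$ divides its dyadic interval in proportions $p$ and $1-p$, then
$$\mathbb E|\gamma_t-P\gamma_t|=4p(1-p)2^{-m}\le4\min\{t,1-t,2^{-m}\}\le\frac2m\,b(\gamma_t).$$
By convexity, $\mathbb E|\gamma-P\gamma|\le2b(\gamma)/m$. Part (b) follows from
$$\mathbb E[(\gamma-P\gamma)^2]=\mathbb E[(\gamma-P\gamma)\gamma]\le\mathbb E|\gamma-P\gamma|.$$

For (c), let $X'$ be an independent copy of $X$, and write each covariance as half the expected product of the increments between $X$ and $X'$. The product $(\psi(X)-\psi(X'))(\gamma(X)-\gamma(X'))$ is nonnegative and has mean $2b(\gamma)$. Comparing increments gives both claims. □

### B. The Two Sources of Gain

Fix $g\in\mathcal M_d$ with variance $v$. Let $B_i\ge0$ be the value of $b$ on the section of $g$ in coordinate $i$. It is a function of the other coordinates of $U$. Define
$$S_i=\frac1{\sqrt d}\sum_{j\le i}\psi(U_j),\qquad \mathcal E_i=\{|S_{i-1}|<12\},$$
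$$J=\sum_{i=1}^d\mathbb E[\mathbf 1_{\mathcal E_i}B_i],\qquad \theta=\max_{i\le d,\ k\le m}\mathbb E[r_{ik}\,g].$$

Let $\operatorname{cov}_i$ denote covariance in $U_i$ with the other coordinates fixed. For bounded $F$ and $f$, orthogonality of martingale differences gives

$$\operatorname{cov}(F,f)=\sum_{i=1}^d\mathbb E\big[\operatorname{cov}_i(F_i,f)\big],\qquad F_i=\mathbb E[F\mid U_1,\dots,U_i]. \tag{4}$$

We may write $f$ in place of its conditional expectation because $F_i$ does not depend on later coordinates.

**Lemma 7** (Lower bounds on the terms of (2)). *We have $\Delta_{\pi_0}(g)\ge\theta^2$ and $\mathbb E[hg]\ge J/(28\sqrt d)$.*

*Proof.* Put $g^*(u)=-g(1-u)$, so that $\Delta_{\pi_0}(g)=\operatorname{cov}(g,g^*)$. Both $g$ and $g^*$ are nondecreasing in the digits. Let $r$ be a digit attaining $\theta$. Reflection flips every digit almost surely, so
$$\mathbb E[g\mid r]=\mu(g)+\theta r,\qquad \mathbb E[g^*\mid r]=-\mu(g)+\theta r.$$
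Harris's inequality gives $\operatorname{cov}(g,g^*\mid r)\ge0$. The law of total covariance now gives the first claim.

For the second, apply (4) with $F=h$, which has mean zero. Then $F_i=H_i(S_i)$, where
$$H_i(y)=\mathbb E\big[\operatorname{clip}\big((y+S_d-S_i)/17\big)\big].$$
The function $H_i$ is nondecreasing. By Chebyshev's inequality, $\mathbb P(|S_d-S_i|\le4)\ge5/8$. Its difference quotients on $[-13,13]$ are therefore at least $5/136\ge1/28$.

On $\mathcal E_i$, we have $S_{i-1}+y/\sqrt d\in[-13,13]$ for all $y\in[-m,m]$. Lemma 6(c), with $L_0=0$ off $\mathcal E_i$, gives
$$\operatorname{cov}_i(F_i,g)\ge\frac{\mathbf 1_{\mathcal E_i}B_i}{28\sqrt d}.$$
Take expectations and sum over $i$. □

### C. A Localized Influence Inequality

**Lemma 8** (Influence where the score is bounded). *For every $\ell>0$,*
$$v\le J\left(\frac{20}{\sqrt d}+\frac4\ell+4\cdot3^\ell\sqrt\theta\right).$$

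*Proof.* Put $\bar g=g-\mu(g)$ and
$$\chi=\min\Big\{1,\big(2-\tfrac16\max_{j\le d}|S_j|\big)_+\Big\},\qquad f=\chi\bar g.$$
With the other coordinates fixed, $\chi$ is a $(6\sqrt d)^{-1}$-Lipschitz function of $\psi(U_i)$. It vanishes off $\mathcal E_i$. We bound $\operatorname{var}(f)$ from below and from above.

*Step 1: The cutoff preserves variance.* Kolmogorov's maximal inequality gives $\mathbb P(\max_j|S_j|>6)\le1/6$. Hence $\mathbb E[\chi^2]\ge5/6$.

Apply (4) and Lemma 6(c), first with $F=\chi$ and then with $F=\chi^2$. Averaging over later coordinates preserves the Lipschitz constant and the vanishing off $\mathcal E_i$. The map $y\mapsto(y-\mu(g))^2$ is $4$-Lipschitz on $[-1,1]$. We obtain
$$|\operatorname{cov}(\chi,g)|\le\frac{J}{6\sqrt d},\qquad |\operatorname{cov}(\chi^2,\bar g^2)|\le\frac{4J}{3\sqrt d}.$$
Also, $\mathbb E[f]=\operatorname{cov}(\chi,g)$ has absolute value at most one, so $(\mathbb E[f])^2\le J/(6\sqrt d)$. Therefore

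$$\operatorname{var}(f)\ge\frac{5v}6-\frac{3J}{2\sqrt d}. \tag{5}$$

*Step 2: Freezing the cutoff in one coordinate.* Define $\chi^{(i)}$ like $\chi$, but with $\psi(U_i)$ replaced by zero. Then $\chi^{(i)}$ does not depend on $U_i$, and
$$0\le\chi^{(i)}\le\mathbf 1_{\mathcal E_i},\qquad |\chi-\chi^{(i)}|\le\mathbf 1_{\mathcal E_i}\frac{|\psi(U_i)|}{6\sqrt d}.$$
Put $f^{(i)}=\chi^{(i)}\bar g$. Since $y\mapsto y^2$ is $2m$-Lipschitz on $[-m,m]$, Lemma 6(c) gives
$$\mathbb E[\mathbf 1_{\mathcal E_i}\psi(U_i)^2\bar g^2]\le6v+8m\,\mathbb E[\mathbf 1_{\mathcal E_i}B_i].$$
Dividing by $36d$ and summing yields

$$\sum_i\|f-f^{(i)}\|_2^2\le\frac v6+\frac{2J}{9\sqrt d}. \tag{6}$$

Define seminorms by
$$\|F\|_{(i)}^2=\sum_{D\ne\varnothing}\frac{|D\cap(\{i\}\times\mathbb N)|}{|D|}\,\hat F(D)^2.$$
They satisfy $\|F\|_{(i)}\le\|F\|_2$ and $\sum_i\|F\|_{(i)}^2=\operatorname{var}(F)$. Hence

$$\operatorname{var}(f)\le2\sum_i\|f-f^{(i)}\|_2^2+2\sum_i\|f^{(i)}\|_{(i)}^2. \tag{7}$$

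*Step 3: Hypercontractivity.* Let $P_i$ apply $P$ in coordinate $i$. The sets $D$ that contain some $(i,k)$ with $k>m$ contribute to $\|f^{(i)}\|_{(i)}^2$ at most
$$\|f^{(i)}-P_if^{(i)}\|_2^2=\mathbb E\big[(\chi^{(i)})^2(g-P_ig)^2\big]\le\frac2m\mathbb E[\mathbf 1_{\mathcal E_i}B_i],$$
by Lemma 6(b).

For $k\le m$, let $\partial_{ik}g$ be half the change in $g$ when digit $(i,k)$ changes from zero to one. Put $q_{ik}=\chi^{(i)}\partial_{ik}g$. Monotonicity gives $0\le q_{ik}\le1$ and $\mathbb E[q_{ik}]\le\theta$. If $(i,k)\in D$, the coefficient of $f^{(i)}$ at $D$ equals that of $q_{ik}$ at $D\setminus\{(i,k)\}$. The remaining sets therefore contribute at most
$$\sum_{k\le m}\sum_D\frac{\hat q_{ik}(D)^2}{|D|+1}
\overset{(a)}{\le}\sum_{k\le m}\left(\frac{\|q_{ik}\|_2^2}{\ell}+3^\ell\|q_{ik}\|_{4/3}^2\right)
\overset{(b)}{\le}\left(\frac1\ell+3^\ell\sqrt\theta\right)\sum_{k\le m}\mathbb E[q_{ik}].$$
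Here (a) uses (3) and the bound $1/(n+1)\le1/\ell+3^{\ell-n}$ for $n\ge0$. Step (b) uses $\|q\|_2^2\le\mathbb E[q]$ and $\|q\|_{4/3}^2\le(\mathbb E[q])^{3/2}$ for $0\le q\le1$.

Lemma 6(a) gives $\sum_{k\le m}\mathbb E[q_{ik}]\le\mathbb E[\mathbf 1_{\mathcal E_i}B_i]$. Since $m\ge\sqrt d/2$, it follows that

$$\sum_i\|f^{(i)}\|_{(i)}^2\le J\left(\frac4{\sqrt d}+\frac1\ell+3^\ell\sqrt\theta\right). \tag{8}$$

Combining (5)–(8) and using $\frac32+\frac49+8\le10$ gives
$$\frac v2\le J\left(\frac{10}{\sqrt d}+\frac2\ell+2\cdot3^\ell\sqrt\theta\right).\qquad\square$$

### D. Proof of Theorem 1

*Proof.* Put $L=\log(ed/v)\ge1$. Both terms of (2) are nonnegative.

Suppose first that $\theta\ge e^{-L/4}$. Since $v^2/d\le e^{1-L}$ and $L^2e^{-L/2}\le16/e^2$,
$$\Gamma(d,v)\le L^2e^{1-L}\le6e^{-L/2}\le6\theta^2.$$
By (2) and Lemma 7, $\Delta_{\pi_*}(g)\ge\Gamma(d,v)/12$.

Otherwise, take $\ell=L/18$. Then $3^\ell\sqrt\theta\le e^{-L/16}\le6/L$, and Lemma 8 gives
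$$v\le J\left(\frac{20}{\sqrt d}+\frac{96}L\right)\le\frac{116\,J}{\min\{\sqrt d,L\}}.$$
By Lemma 7, $\mathbb E[hg]\ge\sqrt{\Gamma(d,v)}/3248$. The theorem follows from (2), since $2\cdot3248^2<10^8$. □

## IV. Proofs of the Limits on Couplings

### A. Proof of Proposition 2

*Proof.* Choose $\alpha\in(0,1/2]$ with $4\alpha(1-\alpha)=v$, and choose $p$ with $1-(1-p)^d=\alpha$. Then $p\le\alpha\le v/2$. The function $g(u)=2\cdot\mathbf 1\{\max_iu_i>1-p\}-1$ has variance $v$, and
$$\Delta_{\pi_0}(g)=4\big[(1-p)^{2d}-(1-2p)^d\big]\le4dp^2(1-p)^{2d-2}.$$
The probability that exactly one coordinate exceeds $1-p$ is $dp(1-p)^{d-1}$, which is at most $\alpha$. Thus $\Delta_{\pi_0}(g)\le4\alpha^2/d\le v^2/d$. □

### B. Proof of Theorem 3

*Proof.* The lower bound follows from Theorem 1 and the monotonicity of $\Gamma$ in $v$. For the upper bound, fix $\pi$. Put $L=\log(ed/v)$ and $w=\lceil\log_2(400d/v^3)\rceil$, so that $w\le10L$.

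If $w^2>d/200$, then $\Gamma(d,v)\ge v^2/(2\cdot10^4)$. The function $2\cdot\mathbf 1\{u_1>1-v/2\}-1$ has variance $v(2-v)\ge v$ and gain at most $v^2$. This settles that case.

Now assume $w^2\le d/200$. For each $w$-element set $T\subset[d]$, let
$$e_T(u)=\mathbf 1\{u_i>1/2\text{ for all }i\in T\}.$$
Select the sets independently, each with probability $1-e^{-\lambda}$, where $\lambda=v2^w/\binom dw$. Let $f$ be the maximum of the selected $e_T$, or zero if none is selected. Then $g=2f-1\in\mathcal M_d$. A subscript $\circ$ will refer to this random selection.

*The mean function.* We have
$$p(u):=\mathbb E_\circ[f(u)]=1-e^{-vY(u)},\qquad Y=2^w\binom dw^{-1}\sum_Te_T.$$
Here $\mathbb E[Y]=1$. For a fixed $w$-set $T$ and a uniformly random $w$-set $T'$,
$$\mathbb E[Y^2]=\mathbb E\big[2^{|T\cap T'|}\big]=\sum_{R\subseteq T}\mathbb P(R\subseteq T')\le\left(1+\frac wd\right)^w\le1+\frac{2w^2}d.$$
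Since $p$ is a $v$-Lipschitz function of $Y$, we get $\operatorname{var}(p)\le2v^2w^2/d$. Using $\mathbb E|Y-1|\le1/10$ and Jensen's inequality, we also get
$$0.65\,v\le1-e^{-v}-\frac v{10}\le\mu(p)\le1-e^{-v}\le0.4.$$

*The variance constraint.* Changing one selection changes $\mu(f)$ by at most $2^{-w}$. The Efron–Stein inequality [24, Ch. 3] bounds the variance of a function of independent variables by the sum of its expected one-variable variances. It gives
$$\operatorname{var}_\circ(\mu(f))\le\binom dw\lambda4^{-w}=v2^{-w}\le\frac{v^4}{400d}.$$
Let $\mathcal G$ be the event $|\mu(f)-\mu(p)|\le v/10$. Chebyshev's inequality gives $\mathbb P_\circ(\mathcal G^c)\le v^2/(4d)\le1/2$. On $\mathcal G$, we have $v/2\le\mu(f)\le1/2$, and so $\operatorname{var}(g)=4\mu(f)(1-\mu(f))\ge v$.

*The gain.* Each value $f(u)$ is nondecreasing in the independent selections. By Harris's inequality, $\mathbb E_\circ[f(u)f(u')]\ge p(u)p(u')$ for all $u,u'$. Therefore
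$$\mathbb E_\circ[\Delta_\pi(f)]\le\operatorname{var}_\circ(\mu(f))+\Delta_\pi(p)\le\operatorname{var}_\circ(\mu(f))+\operatorname{var}(p)\le\frac{3v^2w^2}d.$$
Since $\Delta_\pi(g)=4\Delta_\pi(f)\ge-1$,
$$\mathbb E_\circ[\Delta_\pi(g)\mathbf 1_{\mathcal G}]\le\frac{12v^2w^2}d+\frac{v^2}{4d}\le\frac{13v^2w^2}d.$$
Some outcome in $\mathcal G$ thus has $\Delta_\pi(g)\le26v^2w^2/d$. This is at most $\min\{v^2,2600v^2L^2/d\}\le2600\,\Gamma(d,v)$. □

## V. Proofs of the Limits on Estimators

### A. Proof of Theorem 4

If $w>d/4$, both claimed bounds are negative. We therefore assume $w\le d/4$.

A *label* is a pair $\alpha=(T,s)$, where $T\subset[d]$ has $w$ elements and $s=s_\alpha\in\{\pm1\}$. Put $\epsilon_i(u)=1$ if $u_i>1/2$, and $\epsilon_i(u)=-1$ otherwise. The labels *active* at $u$ form the set
$$I(u)=\{(T,s):\epsilon_i(u)=s\text{ for all }i\in T\},$$
which is never empty.

For a parameter $t\in\mathbb R$, give the labels independent exponential clocks $\xi_\alpha$ with rates $e^{s_\alpha t}$. The *winner* at $u$ is the active label with the smallest clock. Let $g_\xi(u)$ be the sign of the winner, and put $M(t)=\mathbb E_t[\mu(g_\xi)]$.

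**Lemma 9** (A random monotone decision list). *Almost surely, $g_\xi\in\mathcal M_d$. Moreover, for every $t$,*
$$\operatorname{var}_t(\mu(g_\xi))\le\frac1{Nd^2},\qquad M'(0)\ge1-\frac{4w^2}d,\qquad M'(t)\ge1-2t^2-\frac{8w^2}d.$$

*Proof.* The clocks are almost surely distinct. Suppose that $u\le u'$, that the winner at $u$ is positive, and that the winner at $u'$ is negative. A positive label stays active when the point increases, and a negative label stays active when it decreases. Both winners are thus active at both points. Each must have a smaller clock than the other, which is impossible. So $g_\xi$ is monotone.

Fix $u,u'$. Let $\tilde g$ be the sign of the label with the smallest clock in $I(u)\setminus I(u')$, or zero if that set is empty. Then $\tilde g$ is independent of $g_\xi(u')$. It equals $g_\xi(u)$ unless the winner at $u$ lies in $I(u')$. Hence
$$\operatorname{cov}_t(g_\xi(u),g_\xi(u'))\le4\,\mathbb P_t\big(\text{the winner at }u\text{ lies in }I(u')\big).$$
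Every label is active on a set of measure $2^{-w}$. Integrating over $u'$ and $u$ gives $\operatorname{var}_t(\mu(g_\xi))\le4\cdot2^{-w}\le1/(Nd^2)$.

Let $k_\pm$ count the coordinates with $\epsilon_i(u)=\pm1$, and put $n_\pm=\binom{k_\pm}w$. Then
$$\rho_t(u):=\mathbb E_t[g_\xi(u)]=\frac{n_+e^t-n_-e^{-t}}{n_+e^t+n_-e^{-t}},\qquad \partial_t\rho_t=1-\rho_t^2.$$
We claim that $|\rho_0|\le2w|k_+-k_-|/d$. By symmetry, assume $k_+\ge k_-$. If $k_-<w$, the right side is at least one. Otherwise,
$$\operatorname{artanh}\rho_0=\frac12\sum_{j=0}^{w-1}\log\frac{k_+-j}{k_--j}=\sum_{j=0}^{w-1}\operatorname{artanh}\frac{k_+-k_-}{d-2j}.$$
The claim follows because $\tanh$ is subadditive on $[0,\infty)$ and $d-2j\ge d/2$.

Consequently $\mathbb E[\rho_0(U)^2]\le4w^2/d$. The bounds on $M'$ follow from $M'(t)=1-\mathbb E[\rho_t(U)^2]$ and $|\rho_t|\le|\rho_0|+|t|$. □

The function $g_\xi$ depends on $u$ only through its sign pattern, so it ranges over a finite set of functions. We may assume that $A$ has a finite second moment on each of them, since otherwise the theorem is immediate. Write $A=A(g_\xi)$ and $\beta(t)=\mathbb E_t[A]$, where the expectation includes the randomness of the estimator.

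**Lemma 10** (One unit of information per query). *For every $t$, we have $\beta'(t)^2\le N\operatorname{var}_t(A)$.*

*Proof.* The derivative in $t$ of the log-density of the clocks is
$$Z=\sum_\alpha s_\alpha\big(1-e^{s_\alpha t}\xi_\alpha\big).$$
It has mean zero, and its variance is the total number of labels. Differentiating under the integral gives $\beta'(t)=\operatorname{cov}_t(A,Z)$. This is justified because $\mathbb E[A\mid\xi]$ is a bounded function of $\xi$ that does not depend on $t$. In particular, $\beta$ and $\beta'$ are bounded.

Let each query also reveal the winning label and its clock. The estimator ignores this extra information. Let $\mathcal F_n$ be generated by the internal randomness of the estimator and the first $n$ extended answers, with no further answers after it stops.

Fix the internal randomness. A transcript then specifies the clocks of the revealed winners. For every other label $\alpha$, it imposes only the condition $\xi_\alpha>a_\alpha$. Here $a_\alpha$ is the largest winning clock among the queries at which $\alpha$ was active, or zero if there were none. Adaptivity adds no condition, because each query is determined by the preceding answers.

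By induction on $n$ and the memoryless property, given $\mathcal F_n$, the unrevealed variables $\xi_\alpha-a_\alpha$ are independent exponentials with their original rates. Thus $\operatorname{var}_t(Z\mid\mathcal F_n)$ equals the number of unrevealed labels. Each query reveals at most one new label, so the law of total variance gives
$$\operatorname{var}_t\big(\mathbb E_t[Z\mid\mathcal F_n]\big)=\mathbb E_t[\text{number of labels revealed by step }n]\le N.$$
By $L^2$ martingale convergence, the same bound holds for $\mathcal F_\infty$. Since $A$ is $\mathcal F_\infty$-measurable, $\beta'(t)=\operatorname{cov}_t(A,\mathbb E_t[Z\mid\mathcal F_\infty])$. The Cauchy–Schwarz inequality completes the proof. □

*Proof of Theorem 4.*

*Part (a):* Unbiasedness gives $\beta=M$. Apply the law of total variance and Lemmas 9 and 10 at $t=0$. Using $x^2\ge2x-1$, we get
$$\sup_g\operatorname{var}(A(g))\ge\operatorname{var}_0(A)-\operatorname{var}_0(\mu(g_\xi))\ge\frac{M'(0)^2}N-\frac1{Nd^2}\ge\frac1N\left(1-\frac{8w^2}d-\frac1{d^2}\right).$$
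This implies (a).

*Part (b):* Draw $t$ from a centered Gaussian law with variance $\sigma^2=N^{-1/2}$. Then
$$\begin{aligned}
\mathbb E[M'(t)]&\overset{(a)}{=}\mathbb E[\beta'(t)]+\sigma^{-2}\,\mathbb E\big[t\,(M(t)-\beta(t))\big]\\
&\overset{(b)}{\le}\sqrt N\,\big(\mathbb E[\operatorname{var}_t(A)]\big)^{1/2}+\sigma^{-1}\big(\mathbb E[(\beta(t)-M(t))^2]\big)^{1/2}\\
&\overset{(c)}{\le}\big(N+\sqrt N\big)^{1/2}\big(\mathbb E[(A-M(t))^2]\big)^{1/2}.
\end{aligned}$$
Here (a) is Gaussian integration by parts, (b) uses Lemma 10 and Cauchy–Schwarz, and (c) uses Cauchy–Schwarz and the bias–variance decomposition.

Let $R$ be the supremum in the statement. By Lemma 9 and the triangle inequality, the last factor is at most $\sqrt R+1/(d\sqrt N)$. Lemma 9 also bounds $\mathbb E[M'(t)]$ from below. Therefore
$$\sqrt{NR}\ge\frac{1-2N^{-1/2}-8w^2/d}{(1+N^{-1/2})^{1/2}}-\frac1d\ge1-\frac3{\sqrt N}-\frac{9w^2}d.$$
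Part (b) follows from $NR\ge2\sqrt{NR}-1$. □

### B. Proof of Corollary 5

*Proof.*

*Part (a):* For $N\le d^K$, we have $w=O_K(\log d)$. Theorem 4 gives the upper bounds on $1-N\mathsf V$ and $1-N\mathsf R$.

For the other direction, use the average described in the statement. Since $2\lfloor N/2\rfloor\ge2N/3$ and $\Delta_{\pi_*}(g)\ge0$,
$$N\operatorname{var}(A(g))\le\operatorname{var}(g)-\tfrac23\Delta_{\pi_*}(g).$$
If $\operatorname{var}(g)\le1/2$, the right side is at most $1/2$. Otherwise Theorem 1 gives $\Delta_{\pi_*}(g)\ge\kappa\log^2d/(4d)$, because $\log^2d\le d$. In both cases,
$$N\mathsf R\le N\mathsf V\le1-\frac{\kappa\log^2d}{6d}.$$

Next, multiply the plain Monte Carlo average by $\sqrt N/(1+\sqrt N)$, as in [25]. Since $\operatorname{var}(g)\le1-\mu(g)^2$, its mean squared error is at most $(1+\sqrt N)^{-2}$. Hence $1-N\mathsf R\ge1/(2\sqrt N)$. Averaging the two lower bounds on $1-N\mathsf R$ completes (a).

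*Part (b):* Changing one coordinate at a time shows that $g$ is $c$-strongly isotonic if and only if
$$g_0(u)=g(u)-c\sum_i\left(u_i-\tfrac12\right)$$
is nondecreasing. In that case, evaluation at the two extreme corners shows that $|g|\le1$ if and only if $|g_0|\le1-cd/2$. This proves the claims for $c\ge2/d$.

For $c<2/d$, the map $g\mapsto g_0/(1-cd/2)$ is a bijection from the strongly isotonic class onto $\mathcal M_d$. An evaluation of either function determines the other at the same point, and $\mu(g)=\mu(g_0)$. Estimators therefore transfer in both directions at equal cost. The transfer preserves unbiasedness and scales squared errors by $(1-cd/2)^2$. □

## VI. Conclusion

For monotone integrands in $[-1,1]$ with variance at least $v\le1/2$, the best gain that a coupling can guarantee is of order $v^2\min\{1,\log^2(ed/v)/d\}$. Reflection falls short of this order. At polynomial sample sizes, our coupling also gives the largest reduction in worst-case variance that any unbiased estimator can achieve, up to a constant factor.

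Two questions are not settled here. Our constants are far apart, so the results do not show that $\pi_*$ outperforms reflection in moderate dimension. For superpolynomial $N$, our bounds place $1-N\mathsf V(N,d)$ only between the orders $\log^2d/d$ and $\log^2N/d$.

## References

[1] A. Hashemi, D. Lee, and A. Makur, "Strong antithetic variates: Theory and applications," manuscript. Conference version in *Proc. IEEE ISIT*, 2025.

[2] J. M. Hammersley and K. W. Morton, "A new Monte Carlo technique: Antithetic variates," *Proc. Cambridge Philos. Soc.*, vol. 52, 1956.

[3] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

[4] R. Y. Rubinstein, G. Samorodnitsky, and M. Shaked, "Antithetic variates, multivariate dependence and simulation of stochastic systems," *Management Sci.*, vol. 31, 1985.

[5] S. Sixta and J. S. Rosenthal, "Common random number simulation as the optimal coordinatewise coupling for iterated random functions," arXiv:2611.01787, 2026.

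[6] R. V. Craiu and X.-L. Meng, "Multiprocess parallel antithetic coupling for backward and forward Markov chain Monte Carlo," *Ann. Statist.*, vol. 33, 2005.

[7] R. Casarin, R. V. Craiu, L. Frattarolo, and C. P. Robert, "Living on the edge: An unified approach to antithetic sampling," *Statist. Sci.*, vol. 39, 2024.

[8] E. Novak, "Quadrature formulas for monotone functions," *Proc. Amer. Math. Soc.*, vol. 115, 1992.

[9] A. Papageorgiou, "Integration of monotone functions of several variables," *J. Complexity*, vol. 9, 1993.

[10] A. Hinrichs, E. Novak, and H. Woźniakowski, "The curse of dimensionality for monotone and convex functions of many variables," arXiv:1011.3680, 2010.

[11] R. J. Kunsch, "The difficulty of Monte Carlo approximation of multivariate monotone functions," arXiv:1803.00099, 2018.

[12] P. Mathé, "The optimal error of Monte Carlo integration," *J. Complexity*, vol. 11, 1995.

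[13] A. Blum, C. Burch, and J. Langford, "On learning monotone Boolean functions," in *Proc. FOCS*, 1998.

[14] R. O'Donnell and K. Wimmer, "KKL, Kruskal–Katona, and monotone nets," *SIAM J. Comput.*, vol. 42, 2013.

[15] Y. Chen and G. Dai, "A note on correlation inequalities for regular increasing families," arXiv:2603.24066, 2026.

[16] J. Kahn, G. Kalai, and N. Linial, "The influence of variables on Boolean functions," in *Proc. FOCS*, 1988.

[17] J. Bourgain, J. Kahn, G. Kalai, Y. Katznelson, and N. Linial, "The influence of variables in product spaces," *Israel J. Math.*, vol. 77, 1992.

[18] O. V. Sarmanov, "Generalized normal correlation and two-dimensional Fréchet classes," *Dokl. Akad. Nauk SSSR*, vol. 168, 1966.

[19] C. M. Newman, "Normal fluctuations and the FKG inequalities," *Comm. Math. Phys.*, vol. 74, 1980.

[20] M. Talagrand, "How much are increasing sets positively correlated?" *Combinatorica*, vol. 16, 1996.

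[21] J. Wolfowitz, "The efficiency of sequential estimates and Wald's equation for sequential processes," *Ann. Math. Statist.*, vol. 18, 1947.

[22] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[23] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[24] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[25] J. L. Hodges and E. L. Lehmann, "Some problems in minimax point estimation," *Ann. Math. Statist.*, vol. 21, 1950.
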